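# A Short Proof of the Convergence Rates of the Averaged Iteratively Regularized Incremental Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaged iteratively regularized incremental gradient method (aIR-IG) of Kaushik and Yousefian, which minimizes a finite sum of nonsmooth convex functions without projecting onto the functional constraints. Their main theorem bounds the suboptimality by $\mathcal O(N^{-0.5+b})$ and the infeasibility by $\mathcal O(N^{-b})$, where $0<b<0.5$. We derive both bounds from the classical estimate for one incremental cycle and one scalar potential. The proof is self-contained and gives smaller constants. It covers every $N\ge0$, whereas the earlier proofs require $N$ to exceed a threshold. We also correct a mismatch between the search direction and the infeasibility metric in the original statement, and show by an example that a correction is necessary.

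## I. Introduction

A group of $m$ agents seeks to solve

$$
\begin{aligned}
\underset{x\in X}{\text{minimize}}\quad & f(x)\triangleq\textstyle\sum_{i=1}^m f_i(x)\\
\text{subject to}\quad & h_i(x)\le 0,\quad A_ix=b_i &&\text{for all } i\in[m],\\
& x^{(j)}\ge 0 &&\text{for all } j\in J.
\end{aligned}\tag{P}
$$

Agent $i$ holds the convex functions $f_i,h_i$ and the data $A_i,b_i$. The index set $J\subseteq[n]$ and the easy-to-project set $X\subseteq\mathbb R^n$ are shared.

The incremental subgradient method [4] visits the agents cyclically and projects onto the whole feasible set after each visit. Iterative regularization [3], [9], [10] avoids such projections by descending on an infeasibility measure plus a vanishing multiple of $f$. Kaushik and Yousefian [1] applied this idea to (P) and obtained explicit suboptimality and infeasibility bounds [1, Theorem 1]. With Samadi, they extended the analysis to variational inequality constraints [2]. For conic constraints with a bounded dual solution, a different, primal-dual method attains the rate $\mathcal O(N^{-0.5})$ [8].

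**Existing gap:** The proofs in [1] and [2] have three stages. They first estimate the progress of one cycle. They then sum by parts once for each metric, treating $k=0$ separately each time. Finally, they estimate the resulting power sums with a lemma from [3]. This last stage assumes $N\ge 2^{2/(1-r)}-1$, where $r$ is the averaging parameter. For $r=0.9$, that is more than a million cycles. The short analysis of weighted averages in [7] concerns a fixed objective. Adapting it to (P) still involves summation by parts for two sets of weights, followed by estimates of four power sums.

**Table I.** Components of the rate proofs.

| | [1], [2] | This note |
|---|---|---|
| Estimate for one cycle | yes | yes |
| Weighted telescoping arguments | two | one |
| Separate treatment of $k=0$ | twice | none |
| Intermediate bounds in terms of power sums | yes | none |
| Two-sided power-sum lemma | yes | none |
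| Range covered | $N\ge2^{2/(1-r)}-1$ | $N\ge0$ |

**Main contributions.**

(i) We replace the second and third stages by one increment of the potential $k^p(K-u_k)$, where $u_k$ is a scaled squared distance to a solution (Lemma 1). The potential vanishes at $k=0$, and the constant $K$ absorbs the accumulated errors. The same $K$ is the constant in the final bound. The result implies both inequalities of [1, Theorem 1].

(ii) The search direction printed in [1] is not a subgradient of the metric printed there. One can keep either of the two and adjust the other, and our proof covers both choices at once. With neither adjustment, the infeasibility bound is false (Section IV).

Several ingredients are known. The cycle estimate, Lemma 2, is due to Nedić and Bertsekas [4, Lemma 2.1] (see also [2, Lemma 4]), and we prove it in full. The way the two metrics are extracted from the regularized gap comes from [1]. The potential builds on the bounded-domain summation by parts used in [5]–[7]. A squared diameter minus a squared distance appears as the outcome of that computation in, for example, [8, eq. (13)]. Our step is to shift this quantity so that it also accounts for the error terms.

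**Outline.** Section II states the assumptions and the algorithm, and proves the scalar lemma. Section III proves the rates. Section IV gives the example, and Section V concludes.

**Notation and preliminary definitions.** We write $[m]=\{1,\dots,m\}$ and $h_i^+=\max\{h_i,0\}$. The norm is Euclidean, and $x^{(j)}$ is the $j$th coordinate of $x$. The symbol $\tilde\nabla g(x)$ stands for a subgradient of $g$ at $x$. The projection $\mathcal P_X$ onto a closed convex set $X$ is nonexpansive and fixes each point of $X$. Given $r\in[0,1)$, the weighted mean of scalars or vectors $a_k$ is

$$
\langle a_k\rangle_N\triangleq\frac{\sum_{k=0}^N(k+1)^{-0.5r}a_k}{\sum_{k=0}^N(k+1)^{-0.5r}}.
$$

## II. Algorithm Outline

The hypotheses on the problem are those of [1].

**Assumption 1.** The functions $f_i,h_i:\mathbb R^n\to\mathbb R$ are convex and have bounded subgradients, $X$ is compact and convex, and (P) is feasible.

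**Definition 1.** Fix $s\in\{1,2\}$. The infeasibility metric is $\phi\triangleq\sum_{i=1}^m\phi_i$, where

$$
\phi_i(x)\triangleq\tfrac12\|A_ix-b_i\|^2+\tfrac1s\,h_i^+(x)^s+\tfrac1m\textstyle\sum_{j\in J}\max\{-x^{(j)},0\}.
$$

Each $\phi_i$ is convex, nonnegative, and zero at feasible points. By the chain rule, it has the subgradient

$$
\tilde\nabla\phi_i(x)\triangleq A_i^T(A_ix-b_i)+\theta_i(x)\tilde\nabla h_i(x)+\tfrac1m\mathbf 1^-(x).
$$

Here $\theta_i(x)=h_i(x)^{s-1}$ if $h_i(x)>0$, and $\theta_i(x)=0$ otherwise. The $j$th entry of $\mathbf 1^-(x)$ is $-1$ if $j\in J$ and $x^{(j)}<0$, and is $0$ otherwise.

By Assumption 1, there are positive constants $C,C_f,M,M_f$ such that, for all $x\in X$ and $i\in[m]$,

$$
\|\tilde\nabla\phi_i(x)\|\le \tfrac Cm,\qquad \|\tilde\nabla f_i(x)\|\le \tfrac{C_f}m,\qquad \|x\|\le M,\qquad |f(x)|\le M_f .
$$

**Algorithm 1** (aIR-IG [1]). Choose $x_0\in X$, $\gamma_0,\eta_0>0$, $0\le r<1$, and $0<b<0.5$. Set $\bar x_0=x_0$, $S_0=\gamma_0^r$, and

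$$
\gamma_k=\gamma_0(k+1)^{-0.5},\qquad \eta_k=\eta_0(k+1)^{-b}.
$$

For $k=0,1,\dots$, do the following.

1. Set $x_{k,1}=x_k$. For $i=1,\dots,m$, compute
$$x_{k,i+1}=\mathcal P_X\Big(x_{k,i}-\gamma_k\big(\tilde\nabla\phi_i(x_{k,i})+\eta_k\tilde\nabla f_i(x_{k,i})\big)\Big).$$
2. Set $x_{k+1}=x_{k,m+1}$ and $S_{k+1}=S_k+\gamma_{k+1}^r$.
3. Set $\bar x_{k+1}=(S_k\bar x_k+\gamma_{k+1}^rx_{k+1})/S_{k+1}$.

Step 3 gives $S_N\bar x_N=\sum_{k=0}^N\gamma_k^rx_k$, so $\bar x_N=\langle x_k\rangle_N$.

**Remark 1** (The formulation in [1]). The metric in [1] is the one with $s=1$. The direction in [1] contains $h_i^+\tilde\nabla h_i$, which corresponds to $s=2$, and the analysis there treats this direction as a subgradient of that metric. Taking $s=1$ keeps the metric of [1] and uses a true subgradient. Taking $s=2$ keeps the iterates of [1] and uses the matching metric.

Also, [1] lists $x_0\in\mathbb R^n$ as the input, but its proof treats $x_0$ as a point of $X$. This restriction is needed, because $x_0$ has positive weight in $\bar x_N$ and the bounds do not depend on $x_0$.

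The following lemma does all of the summation over $k$.

**Lemma 1.** *Let $0\le r<1$, $0\le\sigma\le0.5$, and $c\ge0$. Suppose that real numbers $a_k$ and $u_k\in[0,U]$ satisfy*

$$
(k+1)^{\sigma}a_k\le(k+1)(u_k-u_{k+1})+c\qquad\text{for all }k\ge0 .
$$

*Then, for all $N\ge0$,*

$$
\langle a_k\rangle_N\le\frac1{(N+1)^{\sigma}}\Big(U+\frac{c}{1-0.5r-\sigma}\Big).
$$

*Proof.* Put $p=1-0.5r-\sigma\in(0,1]$, $K=U+c/p$, and $V_k=k^p(K-u_k)$. We have $K-u_k\ge c/p$, and concavity gives $(k+1)^p-k^p\ge p(k+1)^{p-1}$. Hence

$$
\begin{aligned}
V_{k+1}-V_k&=(k+1)^p(u_k-u_{k+1})+\big((k+1)^p-k^p\big)(K-u_k)\\
&\ge(k+1)^{p-1}\big((k+1)(u_k-u_{k+1})+c\big)\ \ge\ (k+1)^{-0.5r}a_k .
\end{aligned}
$$

Since $V_0=0$, the numerator of $\langle a_k\rangle_N$ is at most $V_{N+1}\le K(N+1)^p$. The denominator is at least $N+1$ times its last term, that is, at least $(N+1)^{1-0.5r}$. As $K\ge0$, the claim follows. ∎

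## III. Convergence Analysis

Let $x^*$ be any optimal solution of (P). Define $L\triangleq C+\eta_0C_f$ and the regularized gap

$$
e_k\triangleq\phi(x_k)+\eta_k\big(f(x_k)-f(x^*)\big).
$$

We first bound this gap by the progress of one cycle.

**Lemma 2** (cf. [4]). *Under Assumption 1, the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$
2\gamma_ke_k\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+\gamma_k^2L^2 .
$$

*Proof.* Fix $k$, and put $F_i=\gamma_k(\phi_i+\eta_kf_i)$ and $\delta=\gamma_kL/m$. On $X$, the subgradient $g_i=\gamma_k(\tilde\nabla\phi_i+\eta_k\tilde\nabla f_i)$ of $F_i$ has norm at most $\delta$. Each inner step therefore has length at most $\delta$, and

$$
F_i(x_k)-F_i(x_{k,i})\le g_i(x_k)^T(x_k-x_{k,i})\le(i-1)\delta^2 .
$$

Nonexpansiveness, the subgradient inequality, and this bound give, in turn,

$$
\begin{aligned}
\|x_{k,i+1}-x^*\|^2&\le\|x_{k,i}-g_i(x_{k,i})-x^*\|^2\\
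&\le\|x_{k,i}-x^*\|^2-2\big(F_i(x_{k,i})-F_i(x^*)\big)+\delta^2\\
&\le\|x_{k,i}-x^*\|^2-2\big(F_i(x_k)-F_i(x^*)\big)+(2i-1)\delta^2 .
\end{aligned}
$$

Sum over $i\in[m]$, using $\sum_{i=1}^m(2i-1)=m^2$ and $\phi(x^*)=0$. ∎

**Theorem 1** (Suboptimality and infeasibility rates). *Let Assumption 1 hold, let $s\in\{1,2\}$, and let $\bar x_N$ be generated by Algorithm 1. For every $N\ge0$,*

$$
\text{(a)}\quad f(\bar x_N)-f(x^*)\le\frac{1}{\eta_0(N+1)^{0.5-b}}\left(\frac{2M^2}{\gamma_0}+\frac{\gamma_0L^2}{1-r+2b}\right),
$$

$$
\text{(b)}\quad \phi(\bar x_N)\le\frac1{(N+1)^{0.5}}\left(\frac{2M^2}{\gamma_0}+\frac{\gamma_0L^2}{1-r}\right)+\frac{2M_f\eta_0}{(1-0.5r-b)(N+1)^b}.
$$

*Proof.* Let $u_k=\|x_k-x^*\|^2/(2\gamma_0)$, so that $u_k\in[0,2M^2/\gamma_0]$. Multiplying Lemma 2 by $(k+1)/(2\gamma_0)$ gives

$$
(k+1)^{0.5}e_k\le(k+1)(u_k-u_{k+1})+\tfrac12\gamma_0L^2 . \tag{1}
$$

(a) Put $a_k=\eta_0(f(x_k)-f(x^*))$. Since $\phi\ge0$, we have $(k+1)^{0.5-b}a_k\le(k+1)^{0.5}e_k$. By (1), Lemma 1 applies with $\sigma=0.5-b$. Convexity gives $\eta_0(f(\bar x_N)-f(x^*))\le\langle a_k\rangle_N$, and (a) follows.

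(b) Convexity and the bound $|f|\le M_f$ on $X$ give

$$
\phi(\bar x_N)\le\langle\phi(x_k)\rangle_N\le\langle e_k\rangle_N+2M_f\langle\eta_k\rangle_N .
$$

Apply Lemma 1 to $e_k$ with $\sigma=0.5$, using (1). Apply it to $\eta_k$ with $\sigma=b$, $c=\eta_0$, and $u_k=U=0$. These are the two terms of (b). ∎

**Remark 2** (Recovery of the original bounds). After cancelling $\gamma_0^r$ in the first of them, the bounds of [1, Theorem 1] read

$$
f(\bar x_N)-f(x^*)\le\frac{2-r}{\eta_0(N+1)^{0.5-b}}\left(\frac{2M^2}{\gamma_0}+\frac{m+1}{m}\cdot\frac{\gamma_0L^2}{1-r+2b}\right),
$$

$$
\phi(\bar x_N)\le\frac{2-r}{(N+1)^{b}}\left(\frac{2M^2}{\gamma_0}+\frac{2M_f\eta_0}{1-0.5r-b}+\frac{m+1}{m}\cdot\frac{\gamma_0L^2}{1-r}\right).
$$

Both follow from Theorem 1 term by term, because $2-r>1$, $(m+1)/m>1$, and $(N+1)^{-0.5}\le(N+1)^{-b}$.

## IV. An Example

This section is not used in the proof of Theorem 1. It shows that the direction with $s=2$ need not achieve the rate $\mathcal O(N^{-b})$ in the metric with $s=1$. One of the two corrections in Remark 1 is therefore necessary.

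Fix $q>1$. Take $m=n=1$, $X=[0,1]$, $J=\emptyset$, $A_1=0$, $b_1=0$, and $f(x)=-x$. Let $h_1(x)=|x|^q$ for $|x|\le1$, and $h_1(x)=q|x|-q+1$ otherwise. Assumption 1 holds, and the feasible set is $\{0\}$.

Run Algorithm 1 with $s=2$, $x_0=1$, $\eta_0=q$, and $\gamma_0=1/(q(2q-1))$. Then $x_{k+1}=T_k(x_k)$, where

$$
T_k(x)=\mathcal P_X\Big(x-q\gamma_k\big(x^{2q-1}-(k+1)^{-b}\big)\Big).
$$

The map $T_k$ is nondecreasing on $[0,1]$, because $q(2q-1)\gamma_k\le1$. It fixes the point $z_k=(k+1)^{-b/(2q-1)}$. We have $x_0=z_0$, and $x_k\ge z_k$ implies $x_{k+1}\ge T_k(z_k)=z_k\ge z_{k+1}$. Thus $x_k\ge z_N$ for all $k\le N$, and

$$
h_1^+(\bar x_N)\ge z_N^q=(N+1)^{-bq/(2q-1)} .
$$

Since $q/(2q-1)<1$, this is not $\mathcal O(N^{-b})$.

For the direction with $s=2$, Theorem 1(b) always gives $h_i^+(\bar x_N)\le\sqrt{2\phi(\bar x_N)}=\mathcal O(N^{-b/2})$. Taking $q$ large in the example shows that the exponent $b/2$ cannot be increased under Assumption 1.

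## V. Concluding Remarks

Both rates of aIR-IG follow from inequality (1) and one potential. The three denominators that depend on $r$ in the original theorem are the values of $1-0.5r-\sigma$ at $\sigma=0.5-b$, $0.5$, and $b$. The argument uses the power-law form of $\gamma_k$ and $\eta_k$ prescribed by that theorem. It bypasses, and does not reprove, the intermediate bounds for general nonincreasing sequences in [1, Proposition 1].
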